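\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}^3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Tu}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title[Uniform stabilization of coupled cubic wave systems]{Uniform stabilization of coupled cubic wave systems on the three-torus: necessity of the multiplier condition}
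\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two defocusing cubic wave equations with mass on the flat torus $\T$, coupled by velocities, with smooth coupling and damping coefficients. We ask when the energy decays exponentially with constants independent of the data. Whatever the coupling, we prove that this forces every neighbourhood of the support of each of the two dampings to satisfy the multiplier condition. In particular, indirect stabilization of this system is never uniform. For a single equation we obtain a characterization: an open subset of $\T$ contains the support of a smooth uniformly stabilizing damping if and only if it satisfies the multiplier condition.
\end{abstract}

\maketitle

\section{Introduction}

On the flat torus $\T=(\R/2\pi\Z)^3$, we consider the system
\begin{equation}\label{system}
\begin{cases}
\partial_{tt}u-\Delta u+a_1(x)\partial_tu+b(x)\partial_tv+u+u^3=0,\\
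\partial_{tt}v-\Delta v+a_2(x)\partial_tv-b(x)\partial_tu+v+v^3=0,
\end{cases}
\end{equation}
with real data in $H^1(\T)^2\times L^2(\T)^2$. The dampings $a_1,a_2\geq0$ and the real coupling $b$ are smooth. The case $a_2=0$ is the problem of indirect stabilization. When $b=0$ and $a_1=a_2=a$, we have two copies of
\begin{equation}\label{scalar}
\partial_{tt}u-\Delta u+a(x)\partial_tu+u+u^3=0 .
\end{equation}
Since $H^1\subset L^6$, these problems are globally well posed. The energy of $w=(u,v)$,
\[
E(t)=\frac12\int_{\T}\big(|\partial_tw|^2+|\nabla w|^2+|w|^2\big)dx+\frac14\int_{\T}(u^4+v^4)\,dx,
\]
satisfies $E'=-\int(a_1|\partial_tu|^2+a_2|\partial_tv|^2)\,dx\le0$. We say that the decay is \emph{uniform} if there are $C,\beta>0$ such that every solution, however large, satisfies
\begin{equation}\label{unif}
E(t)\le Ce^{-\beta t}E(0),\qquad t\geq0 .
\end{equation}
Our aim is to find the geometric condition behind \eqref{unif}. We use two notions.
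\begin{itemize}
\item An open set $\omega\subset\T$ satisfies the \emph{multiplier condition} (MC) if there is a smooth vector field $Y$ on $\T$ such that the symmetric part of $\nabla Y$ is positive definite on $\T\setminus\omega$.
\item A \emph{stress} is a nonzero finite measure $S$ on $\T$, with values in the nonnegative symmetric matrices, such that $\dv S=0$.
\end{itemize}
The basic stress is a balanced net. This is a finite union of weighted segments whose weighted unit directions sum to zero at each vertex; a segment of direction $c$ carries its weight times $c\otimes c$ times arc length. A closed geodesic is a special case. By duality, $\omega$ satisfies (MC) if and only if it meets the support of every stress (Lemma \ref{duality}).

The main result reads as follows.

\begin{theorem}\label{main}
Let $a_1,a_2\geq0$ and $b$ be smooth on $\T$. Assume that the support of some stress is disjoint from $\supp a_2$. Then, for all $T,\eps,E_0>0$, system \eqref{system} has a solution such that
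\[
E(0)\geq E_0\qquad\text{and}\qquad E(T)\geq(1-\eps)E(0).
\]
\end{theorem}

By symmetry the same holds with $a_1$ in place of $a_2$. So \eqref{unif} requires (MC) for every open neighbourhood of $\supp a_1$ and for every open neighbourhood of $\supp a_2$, and the coupling cannot make up for a failure of either. Taking $S=\mathrm{Id}\,dx$ gives the following case.

\begin{corollary}\label{indirect}
If $a_2=0$, the decay of \eqref{system} is not uniform for any smooth $a_1\geq0$ and $b$, not even for $a_1=b=1$.
\end{corollary}

In the other direction, the classical multiplier method gives the next result.

\begin{theorem}\label{converse}
{\rm(i)} If $\{a_1a_2>0\}$ satisfies {\rm(MC)}, then for every smooth $b$ there are $C,\beta>0$ such that all solutions of \eqref{system} satisfy
\begin{equation}\label{absorb}
E(t)\le Ce^{-\beta t}E(0)+C,\qquad t\geq0 .
\end{equation}
{\rm(ii)} If $a\geq0$ is smooth and $\{a>0\}$ satisfies {\rm(MC)}, the decay of \eqref{scalar} is uniform.
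\end{theorem}

\begin{corollary}\label{iff}
Let $\omega\subset\T$ be open and let $b$ be smooth. The following are equivalent.
\begin{enumerate}
\item $\omega$ satisfies {\rm(MC)}.
\item For some nonnegative $a\in C_c^\infty(\omega)$, the decay of \eqref{scalar} is uniform.
\item For some nonnegative $a_1,a_2\in C_c^\infty(\omega)$, system \eqref{system} satisfies \eqref{absorb}.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
Condition (MC) is strictly stronger than the geometric control condition (GCC), which asks only that all sufficiently long geodesic segments meet $\omega$. The three segments issued from $0$ with vectors $\frac{2\pi}3(1,1,0)$, $\frac{2\pi}3(-2,1,0)$, $\frac{2\pi}3(1,-2,0)$ end at the same point of $\T$. Weighted by their lengths, they form a balanced hexagonal net, which contains no segment of length $10$. The complement of a thin closed neighbourhood of this net satisfies (GCC) but not (MC).
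\end{remark}

The proof of Theorem \ref{main} follows the scheme: ``balanced collisions'' $+$ ``a background of small energy'' implies ``trapping''. Wave packets of very high frequency travel near the support of the stress. They turn by resonant four-wave collisions, which is compatible with conservation of momentum because $\dv S=0$. Waves of much lower frequency carry little energy but act on the packets as a potential. We show that this potential can be prescribed along the packets, up to a large constant. Its variable part makes the collisions transfer almost all the energy. Its constant part suppresses the higher harmonics and puts $u$ and $v$ out of resonance.

For the linear equation, exponential decay is governed by (GCC), see Bardos, Lebeau and Rauch \cite{BLR}. Miller \cite{M} compared (GCC) with conditions of multiplier type. For waves coupled by velocities, we refer to Alabau-Boussouira, Wang and Yu \cite{AWY} and to Cui, Laurent and Wang \cite{CLW}. Yax \cite{Y} recently characterized the observability of a linear wave equation, uniformly in the size of a large fixed potential.

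For semilinear equations, Zuazua \cite{Z} obtained uniform decay in multiplier geometries; see also Aloui, Ibrahim and Nakanishi \cite{AIN}. Theorem \ref{converse} follows his method. The microlocal approach of Dehman, Lebeau and Zuazua \cite{DLZ} gives decay on bounded sets of data. Joly and Laurent \cite{JL} proved such a result under (GCC) alone for analytic nonlinearities, leaving open whether the constant can be chosen independently of the data. The observability constant of Laurent and Loyola \cite{LL} also depends on the data. Our starting point is the work of Ayechi, Khenissi and Laurent \cite{AKL}. They proved indirect stabilization on bounded sets of data in a Dirichlet domain, when the coupling region satisfies (GCC) and lies in the damping region. Corollary \ref{indirect} shows that, for the periodic cubic version of their system, the bound on the data cannot be removed.

We use several known ideas. Multiphase weakly nonlinear optics is developed in \cite{JMR}, with Wiener algebras in \cite{CDS}; our scaling for the cubic wave equation appears in \cite{SS}. Transfer of energy through resonant quadruples is the mechanism of \cite{CKSTT}. The loss of resonance between $u$ and $v$ is a form of self-trapping \cite{ELS}. Stresses are closely related to stationary one-dimensional varifolds \cite{AA} and to trusses \cite{BGS}.

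Our construction uses the flat periodic geometry and the cubic power, and we claim nothing for domains with boundary. For an individual damping $a$, we also leave undecided the borderline case in which $\{a=0\}$ carries stresses but all of them touch $\supp a$.

In Section \ref{s:exis} we obtain exact solutions from profiles. In Section \ref{s:diag} we turn a stress into a finite diagram of collisions. Theorem \ref{main} is proved in Section \ref{s:lack}, and Theorem \ref{converse} and Corollary \ref{iff} in Section \ref{s:stab}.

Throughout, products and powers of vectors in $\mathbb C^2$ are taken componentwise, and
\[
\B=\begin{pmatrix}a_1&b\\-b&a_2\end{pmatrix},\qquad \bar a=\max(\|a_1\|_\infty,\|a_2\|_\infty).
\]
For $k=(\tau,\xi)$ and $k'=(\tau',\xi')$ in $\R^{1+3}$ we set $Q(k,k')=\tau\tau'-\xi\cdot\xi'$, and $k$ is \emph{null} if $Q(k,k)=0$. The mean over $\theta\in\R/2\pi\Z$ is written $\langle\cdot\rangle$.

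\section{Existence of oscillating solutions}\label{s:exis}

Let $\A$ be the space of $W\in H^1(\R/2\pi\Z;\R^2)$ with $W(\theta+\pi)=-W(\theta)$, normed by $\|W\|_\A^2=\langle|\partial_\theta W|^2\rangle$. Consider finitely many vectors $k_j=\tau_j(1,c_j)$, where the $c_j\in\Sp$ are distinct and the $\tau_j$ are positive odd multiples of one number $\tau_*>0$. Let
\[
W_j(t,x,\theta)=\sum_{n\text{ odd}}A_{j,n}(t,x)e^{in\theta},\qquad (t,x)\in[0,T]\times\T,
\]
be smooth and real. Put $A_k=A_{j,n}$ if $k=nk_j$, and $A_k=0$ for all other $k$. We call $(k_j,W_j)_j$ a \emph{profile} if
\begin{equation}\label{profile}
2i(\tau\partial_t+\xi\cdot\nabla)A_k+i\tau\B A_k+\sum_{k'+k''+k'''=k}A_{k'}A_{k''}A_{k'''}=0
\quad\text{for every null }k=(\tau,\xi).
\end{equation}
Its energy is
\begin{equation}\label{penergy}
\E(t)=\sum_j\tau_j^2\int_{\T}\|W_j(t,x)\|_\A^2\,dx=\sum_k\tau^2\|A_k(t)\|_{L^2}^2 .
\end{equation}
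This section proves the following result.

\begin{theorem}\label{wkb}
Let $0<T'<T$ and $\varkappa>0$. If some profile satisfies $\E(T)>\varkappa\E(0)>0$, then \eqref{system} has solutions of arbitrarily large initial energy with $E(T')>\varkappa E(0)$.
\end{theorem}

Replacing $(\tau_j,W_j)$ by $(\tau_j/\tau_*,W_j/\sqrt{\tau_*})$, we may assume that the $\tau_j$ are odd integers. We look for $(u,v)=\lambda^{1/2}w$ with $\lambda$ large, so that
\begin{equation}\label{scaled}
\mathcal L(w):=(\partial_{tt}-\Delta+1+\B\partial_t)w+\lambda w^3=0 .
\end{equation}
The elementary stability estimate for \eqref{scaled} loses a factor $e^{C\sqrt\lambda}$. We compensate for it with an error of size $e^{-\lambda^{2/3}/2}$, which is possible because a sum of three odd numbers is never zero.

\subsection{Weighted Wiener norms}
Apply Dirichlet's approximation theorem to a $\Z$-basis of the group generated by the $k_j$. This gives a sequence $\lambda\to\infty$ and additive maps $k=(\tau,\xi)\mapsto\xi^\lambda\in\Z^3$ on this group, with $\xi^\lambda-\lambda\xi\to0$ for each $k$. Set $e_k=e^{i(\lambda\tau t-\xi^\lambda\cdot x)}$, so that $e_ke_{k'}=e_{k+k'}$.

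For $f=\sum_{\eta\in\Z^3}\int\hat f(\sigma,\eta)e^{i(\sigma t+\eta\cdot x)}d\sigma$, let $\|f\|_{\rm W}=\sum\int|\hat f|$. Let $\|f\|_{\rm e}$ and $\|f\|_{\rm o}$ be the same norm with the respective weights
\[
\exp\big(\lambda^{-1/3}\dist(\sigma,2\lambda\Z)\big),\qquad
\exp\big(\lambda^{-1/3}\dist(\sigma,\lambda+2\lambda\Z)\big).
\]
The triangle inequality gives $\|fg\|_{\rm o}\le\|f\|_{\rm e}\|g\|_{\rm o}$ and $\|fg\|_{\rm e}\le\|f\|_{\rm o}\|g\|_{\rm o}$.

Let $\mathcal D$ be the set of $f\in C_c^\infty(\R\times\T)$ such that $\sum\int e^{|\sigma|^{2/3}}|\hat g|<\infty$ for $g=f$ and for all derivatives $g$ of $f$. It is stable under products and under multiplication by smooth functions of $x$. It is dense in $C_c^\infty$, by convolution in $t$ with kernels of Gevrey class $4/3$. The first weight above is at most $e^{|\sigma|^{2/3}}$ and tends to $1$. Hence
\begin{equation}\label{limnorm}
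\|fe_k\|_{\rm o}=\|f\|_{\rm e}\longrightarrow\|f\|_{\rm W}\qquad(f\in\mathcal D,\ \tau\text{ odd}).
\end{equation}

For $\gamma\geq1$ put $P=(\partial_t+\gamma)^2-\Delta+1$ and $\varpi(\eta)=(1+|\eta|^2)^{1/2}$. Let $\Pi$ be the Fourier projector on $\{|\sigma|\geq\lambda/2\}$, and let $\Lambda$ be the multiplier $|\gamma+i(|\sigma|+\varpi(\eta))|$. For $r=\Pi r$ define $\|r\|_*=\lambda^{-1}\|\Lambda r\|_{\rm o}$. Then $\|r\|_{\rm o}\le2\|r\|_*$, and the norms $\|\cdot\|_{\rm o}$ of $(\partial_t+\gamma)r$ and $\nabla r$ are at most $\lambda\|r\|_*$.

\begin{lemma}\label{multiplier}
We have
\[
\|P^{-1}\Pi F\|_*\le(\gamma\lambda)^{-1}\|F\|_{\rm o},\qquad
\|(1-\Pi)F\|_{L^\infty}\le e^{-\lambda^{2/3}/2}\|F\|_{\rm o}.
\]
If $f\in\mathcal D$, $\tau$ is odd and $k$ is not null, then $\|P^{-1}\Pi(\lambda fe_k)\|_*\to0$.
\end{lemma}

\begin{proof}
The symbol of $P$ has modulus $\Lambda\,|\gamma+i(|\sigma|-\varpi(\eta))|$, which gives the first bound. The second holds because the odd weight is at least $e^{\lambda^{2/3}/2}$ for $|\sigma|<\lambda/2$. The last norm is at most
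\[
\sum_\eta\int\frac{e^{|\sigma|^{2/3}}|\hat f(\sigma,\eta)|}{|\gamma+i(|\sigma+\lambda\tau|-\varpi(\eta-\xi^\lambda))|}\,d\sigma .
\]
As $|\tau|\neq|\xi|$, it tends to zero by dominated convergence.
\end{proof}

\subsection{From profiles to solutions}

\begin{proof}[Proof of Theorem \ref{wkb}]
Fix $0<t_1<t_2<T$ with $t_2-t_1\geq T'$ and $\E(t_2)>\varkappa\E(t_1)>0$. Let $\chi(t)$ be a real cutoff of Gevrey class $4/3$, supported in $(0,T)$ and equal to $1$ on $[t_1,t_2]$. Cut off the $W_j$ in time, without changing them near $\supp\chi$, and put $M=1+\sum_k\|A_k\|_{\rm W}$.

\emph{Step 1: the leading term.} Let $\delta>0$. Approximate $(A_k)$ by a finite family $(\tilde A_k)$ in $\mathcal D$, indexed by odd multiples of the $k_j$, with $\tilde A_{-k}=\overline{\tilde A_k}$. Let $R_k$ be the left side of \eqref{profile} for $\tilde A$, whether or not $k$ is null. Since the $W_j$ are smooth, we can ensure that
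\[
\sum_k\|\tilde A_k\|_{\rm W}\le M,\qquad \sum_k|k|\,\|\tilde A_k-A_k\|_{L^\infty}\le\delta,\qquad
\sum_{k\text{ null}}\|\chi R_k\|_{\rm W}\le\delta .
\]
For $w_0=\sum\tilde A_ke_k$ we have $\mathcal L(w_0)=\lambda\sum_kR_ke_k+o(\lambda)$ in the norm $\|\cdot\|_{\rm o}$. The sum is finite and involves only odd $\tau$.

\emph{Step 2: the correction.} We solve
\begin{gather*}
r=-P^{-1}\Pi\big[\B(\partial_t+\gamma)r+\lambda N(r)+\chi e^{-\gamma t}\mathcal L(w_0)\big],\\
N(r)=3w_0^2r+3\chi e^{\gamma t}w_0r^2+\chi e^{2\gamma t}r^3 .
\end{gather*}
For large $\lambda$ we have $\|w_0\|_{\rm o}\le2M$. By Lemma \ref{multiplier}, the part of the right side that is linear in $r$ has norm at most $(C_\B+24M^2)/\gamma$ for $\|\cdot\|_*$, where $C_\B$ is the sum of the norms of the Fourier coefficients of $\B$. We fix $\gamma$, independently of $\delta$, so that this is at most $1/4$. The quadratic and cubic parts are bounded multilinear maps, uniformly in $\delta$ and in large $\lambda$. By \eqref{limnorm} and Lemma \ref{multiplier}, the source has norm at most $C\delta+o(1)$, with $C$ independent of $\delta$.

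For $\delta$ small and then $\lambda$ large, the contraction principle gives a real solution with $\|r\|_*\le C\delta$. Put $w_1=w_0+e^{\gamma t}r$. Since $\B$ commutes with $\Pi$, on $[t_1,t_2]$ we have
\[
\mathcal L(w_1)=e^{\gamma t}(1-\Pi)\big[\lambda N(r)+\chi e^{-\gamma t}\mathcal L(w_0)\big]=O\big(\lambda e^{-\lambda^{2/3}/2}\big)\quad\text{in }L^\infty .
\]
On this interval $w_1$ is bounded and $|\nabla_{t,x}(w_1-w_0)|\le C\delta\lambda$.

\emph{Step 3: the exact solution.} Let $w=w_1+z$ solve \eqref{scaled} with $z=\partial_tz=0$ at $t_1$. Set
\[
H=\int_{\T}\Big(\frac12|\nabla_{t,x}z|^2+\frac{1+\lambda}2|z|^2+\frac\lambda4(z_1^4+z_2^4)\Big)dx .
\]
Then
\[
H'\le C\lambda\int(|z|+|z|^2)|\partial_tz|+\int|\mathcal L(w_1)||\partial_tz|\le C\sqrt\lambda\,H+\|\mathcal L(w_1)\|_{L^2}^2 .
\]
Thus $H\le C\lambda^2e^{C\sqrt\lambda-\lambda^{2/3}}\to0$ on $[t_1,t_2]$, and the energy of $\lambda^{1/2}w$ satisfies
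\[
\lambda^{-3}E(t)=\frac12\sum_{k,k'}(\tau\tau'+\xi\cdot\xi')\int\tilde A_k\cdot\overline{\tilde A_{k'}}\,e_{k-k'}\,dx+O(\delta)+o(1).
\]
The terms with $\xi\neq\xi'$ tend to zero. If $\xi=\xi'$ and $k\neq k'$, then $\tau'=-\tau$ and the coefficient vanishes. So $\lambda^{-3}E(t)=\E(t)+O(\delta)+o(1)$. We conclude by taking $\delta$ small, translating time, and using the monotonicity of $E$.
\end{proof}

\section{Collision diagrams}\label{s:diag}

In this section a \emph{wave vector} is a vector $k=\tau(1,c)$ with direction $c\in\Sp$ and with frequency $\tau$ a positive odd integer. A \emph{collision} is a point of space-time with four wave vectors, its \emph{legs}: two incoming ones $k_1,k_2$ and two outgoing ones $k_3,k_4$, where
\[
k_3=k_1+(0,\kappa),\qquad k_4=k_2-(0,\kappa),\qquad\kappa\neq0 .
\]
Thus $k_1+k_2=k_3+k_4$, $\tau_3=\tau_1$ and $\tau_4=\tau_2$. A \emph{flight} with wave vector $k_j=\tau_j(1,c_j)$ is a nontrivial closed segment of a \emph{ray} $\{(t,x_j+c_jt):0\le t\le T\}$.

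A \emph{diagram} in $[0,T]\times\Oo$ is a finite family of flights contained in this set, together with collisions at times in $(0,T)$. Each collision is the final point of two flights and the initial point of two flights, whose wave vectors are its legs. An end of a flight is \emph{loose} if its time is in $(0,T)$ and it is not a collision. Let $\mathsf M$ be the sum of the frequencies of the flights present at $t=0$, and let $\mathsf D$ be the sum of the frequencies over all loose ends. The flights present at $t=T$ then have total frequency at least $\mathsf M-\mathsf D$.

The diagram is \emph{generic} if:
\begin{itemize}
\item[(G1)] $c_i\neq\pm c_j$ for distinct flights;
\item[(G2)] collisions occur at distinct times, and at each of them $Q(k_1,k_3)/Q(k_2,k_3)$ is irrational;
\item[(G3)] the rays of two flights meet at most once, and only at a collision to which both flights belong.
\end{itemize}

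\begin{theorem}\label{diagram}
Let $\Oo\subset\T$ be an open set containing the support of a stress. For all $T,\eps>0$ there is a generic diagram in $[0,T]\times\Oo$ with $\mathsf M>0$ and $\mathsf D\le\eps\mathsf M$.
\end{theorem}

We first replace the stress by an almost balanced finite net. Particles will go back and forth along its edges, and small relays will pass momentum between the edges at each vertex.

\subsection{Almost balanced nets}
Consider finitely many segments $e\subset\Oo$, of lengths $\ell_e\in(0,1]$ and weights $\tau_e>0$. If $p$ is an endpoint of $e$, let $\nu_{e,p}$ be the unit vector pointing from $p$ into $e$. Put $F_p=\sum_e\tau_e\nu_{e,p}$, the sum being over the segments with endpoint $p$.

\begin{lemma}\label{net}
For every $\eps'>0$ there is such a nonempty family, with odd integer weights, such that $\sum_p(|F_p|+6)\le\eps'\sum_e\tau_e\ell_e$.
\end{lemma}

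\begin{proof}
Diagonalize the density of the stress with respect to its trace, and then mollify in $x$. This gives a stress $\big(\int_{\Sp}c\otimes c\,f(x,c)\,d\varsigma(c)\big)dx$. Here $\varsigma$ is a finite positive measure, and the $f(\cdot,c)\geq0$ are bounded in $C^2$ and supported in a fixed compact subset of $\Oo$. Normalize so that $\iint f\,dx\,d\varsigma=1$.

For small $\ell$, give the segments $[x,x+\ell c]$ the weight $\ell^{-1}f(x,c)\,dx\,d\varsigma(c)$. Their total weighted length is $1$. The resulting force at $y$ has density
\[
\ell^{-1}\int c\,\big(f(y,c)-f(y-\ell c,c)\big)\,d\varsigma=\int c\,(c\cdot\nabla f)\,d\varsigma+O(\ell)=O(\ell).
\]
Move all endpoints to a grid of mesh at most $\ell^3$. The directions change by $O(\ell^2)$ and the total weight is $1/\ell$. We obtain a finite family in $\Oo$ with weighted length $1+O(\ell^2)$ and $\sum|F_p|=O(\ell)$. Fix $\ell$ small, multiply the weights by a large number, and round them to odd integers.
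\end{proof}

\subsection{Relays}
A \emph{particle} is a finite polygonal path $(t,x(t))$ in $\R^{1+3}$ with $|x'|=1$ and a constant odd frequency $\tau$. At a vertex, called a \emph{kink}, it receives the impulse $\tau(c_{\rm out}-c_{\rm in})\neq0$. Two kinks at the same point with opposite impulses form a collision.

A \emph{relay} of multiplicity $\mathsf n$ for a list $(\kappa_1,\dots,\kappa_m)$ is a finite family of particles whose kinks are paired into collisions, except for $\mathsf n$ \emph{free} kinks of impulse $\kappa_i$ for each $i$. Its \emph{cost} is the sum of the frequencies of its particles, divided by $\mathsf n$. Accidental intersections are ignored at this stage.

\begin{lemma}\label{relay}
Any list of nonzero vectors $\kappa_1,\dots,\kappa_m$ has a relay of cost at most $\frac12|\kappa_1+\dots+\kappa_m|+6$.
\end{lemma}

\begin{proof}
Three non-collinear vectors with zero sum are the sides of a triangle inscribed in the sphere $\tau\Sp$, for some odd $\tau$. A particle whose momentum $\tau x'$ goes $\mathsf n$ times around this triangle is a relay for them. Its cost $\tau/\mathsf n$ is as small as we wish.

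Relays can be composed. Suppose that $\mathcal R$ has free kinks of impulse $-\sigma$ at $X_1,\dots,X_{\mathsf n}$, and that $\mathcal R'$ has free kinks of impulse $\sigma$ at $X'_1,\dots,X'_{\mathsf n'}$. Take all the translates $\mathcal R+X_j'$ and $\mathcal R'+X_i$, and pair the kinks at the points $X_i+X_j'$. This is a relay of multiplicity $\mathsf n\mathsf n'$ for the remaining impulses, and the costs add.

Put $\sigma_i=\sigma_0+\kappa_1+\dots+\kappa_i$, where $|\sigma_0|\le1$ is chosen so that $\sigma_{i-1}$ and $\kappa_i$ are never collinear. Composing relays for the triples $(\sigma_{i-1},\kappa_i,-\sigma_i)$, we get a relay of cost at most $1$ for $(\sigma_0,\kappa_1,\dots,\kappa_m,-\sigma_m)$. A free kink of impulse $\sigma$ can be paired with a new particle having a single kink and frequency at most $|\sigma|/2+2$. We do this for the kinks $\sigma_0$ and $-\sigma_m$.
\end{proof}

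\subsection{Construction of the diagram}

\begin{proof}[Proof of Theorem \ref{diagram}]
\emph{Step 1: assembly.} Take the net of Lemma \ref{net} and put $\mathsf L=\sum\tau_e\ell_e$. For each vertex $p$, take a relay of cost at most $|F_p|+6$ for the impulses $-2\tau_e\nu_{e,p}$. By repeating copies, we may assume that all these relays have the same multiplicity $\mathsf n$. Complete each free kink into a collision, with the incoming leg $\tau_e(1,-\nu_{e,p})$ and the outgoing leg $\tau_e(1,\nu_{e,p})$.

Let $h>0$ be small; the constants $C$ below do not depend on $h$. For each $i\in\Z$, place a copy of the collisions of the relay of $p$, without changing their legs, by the map
\[
(t,x)\longmapsto\big((i+\tfrac12)h+h^2t,\ p+(1-h)h^2x\big).
\]
We \emph{link} outgoing legs to incoming legs with the same wave vector in two ways. Inside each copy, we link consecutive kinks of the same particle. For each edge $e$, oriented in either way from $p$ to $p'$, we link its $\mathsf n$ outgoing legs in the copy $(i,p)$ to its $\mathsf n$ incoming legs in the copy $(i+N_e,p')$, where $N_e=\lceil\ell_e/h\rceil+1$.

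For every link, the mean velocity $\bar c$ between its two collisions satisfies
\begin{equation}\label{slack}
|\bar c|<1,\qquad|\bar c-c|\le Ch\quad\text{for the directions $c$ of its two legs.}
\end{equation}
Keep only the copies with $(i+\frac12)h\in[-2,T+2]$. The links lost in this way lie at times outside $[0,T]$.

\emph{Step 2: perturbation of the collisions.} For fixed $\tau_1,\tau_2$, the legs of a collision are determined by $\kappa$ and by two points $c_1,c_2\in\Sp$ on the circles
\[
\tau_1c_1\cdot\kappa=-|\kappa|^2/2,\qquad\tau_2c_2\cdot\kappa=|\kappa|^2/2 .
\]
Decreasing $|\kappa|$ slightly, we get $|\kappa|<2\min(\tau_1,\tau_2)$. Then both circles have positive radius and $c_3$ is not parallel to $\kappa$. As $c_2$ moves on its circle, $Q(k_1,k_3)=|\kappa|^2/2$ is fixed, while $Q(k_2,k_3)$ takes each value at most twice. So, for all but countably many $c_2$, the ratio in (G2) is irrational and no two legs have parallel directions.

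Next, apply a small generic rotation to the legs and a small generic translation to each collision in turn. Then no two directions are parallel, the times are distinct and differ from $0$ and $T$, and the full lines carrying the legs of different collisions are disjoint in $\R\times\T$. Two lines of the same collision meet only there, because the difference of their directions is not parallel to a vector of $\Z^3$. Property \eqref{slack} persists.

\emph{Step 3: realization of the links.} We use the following fact: among the null lines through a given point of $\R\times\T$, only countably many meet a given null line at another point. Indeed, after lifting to $\R^{1+3}$, the function $s\mapsto Q(X+sk,X+sk)$ is affine when $k$ is null, and it vanishes identically only if $X$ is parallel to $k$.

Treat the links one at a time. Follow the outgoing leg for a very short time to a point $P_1$, and the incoming leg backwards for a very short time to a point $P_3$. The mean velocity $\bar c$ from $P_1$ to $P_3$ still satisfies \eqref{slack}. We can join $P_1$ to $P_3$ by two null segments with directions $\bar c\pm(1-|\bar c|^2)^{1/2}\nu$, where $\nu\perp\bar c$ is a unit vector. Their common point $P_2$ can be moved on the intersection of the two light cones, which is a sphere parametrized by either direction. By the fact above, a generic small move makes the two new lines avoid all earlier lines, except at $P_1$ and $P_3$. It also makes their directions non-parallel to the earlier ones. The times of $P_1,P_2,P_3$ can be taken distinct from $0$, $T$ and all earlier times. The two new directions differ by $O(\sqrt h)$, so the two lines do not meet again at times in $[0,T]$.

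A link of frequency $\tau$ now has three kinks, with impulses $0<|\kappa|\le C\tau\sqrt h$. Multiply all frequencies by one large odd integer, so that $|\kappa|\geq1$ at all these kinks. This common factor cancels in the final ratio and we omit it. Pair each kink with a new particle having a single kink and an odd frequency
\[
\tau'\in\big[(T+4)|\kappa|,\ 2(T+4)|\kappa|\big].
\]
Its two directions differ by at most $1/(T+4)$, so its two lines do not meet again at times in $[0,T]$. Its incoming direction is free on a circle. By Step 2 and the fact above, all but countably many choices preserve (G1)--(G3).

Finally, make every unlinked leg into a very short flight with a loose end, at a time other than $0$ and $T$, and restrict everything to $[0,T]$. We obtain a generic diagram. It lies within $O(\sqrt h)$ of the net, hence in $\Oo$.

\emph{Step 4: counting.} The links along the edges give $\mathsf M\geq2\mathsf n\sum\tau_eN_e\geq2\mathsf n\mathsf L/h$. There are at most $(T+5)/h$ values of $i$. For each of them, the loose ends of the relays contribute at most $2\mathsf n\eps'\mathsf L$ to $\mathsf D$, and the particles of Step 3 at most $C\sqrt h$. Hence
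\[
\mathsf D/\mathsf M\le(T+5)\eps'+C\sqrt h .
\]
It remains to choose $\eps'$, and then $h$, small.
\end{proof}

\section{Lack of uniform stabilization}\label{s:lack}

By Theorem \ref{wkb}, applied on a longer time interval, Theorem \ref{main} is a consequence of the following statement.

\begin{theorem}\label{goodprofile}
Under the assumptions of Theorem \ref{main}, for all $T>0$ and $\varkappa\in(0,1)$ there is a profile on $[0,T]$ with $\E(T)>\varkappa\E(0)>0$.
\end{theorem}

Put $\Oo=\T\setminus\supp a_2$. We fix $\eps>0$ with
\begin{equation}\label{epschoice}
\frac{1-2\eps}{1+2\eps e^{\bar aT}}>\varkappa,
\end{equation}
and a diagram given by Theorem \ref{diagram}. Its flights are indexed by $j$ and its collisions $X_q$ by $q$. When a collision is fixed, its flights are called $1,2,3,4$. We write
\[
D_j=\partial_t+c_j\cdot\nabla,\qquad\partial_j=\tau_jD_j,\qquad y_j=x-x_j-c_jt .
\]
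The \emph{tube} of radius $d$ of the flight $j$ is $\{0\le t\le T,\ |y_j|\le d\}$.

Extend each flight slightly along its ray at every end whose time is in $(0,T)$, keeping that time in $(0,T)$ and staying in $\Oo$. Let $J_j=[t_j,t_j']$ be the resulting time interval, and set
\[
\Tu(d)=\bigcup_j\{t\in J_j,\ |y_j|\le d\}.
\]
Choose small disjoint closed time intervals $\Sigma_q$ around the collision times, with $\Sigma_q$ in the interior of $J_j$ for the four flights of $q$. By (G3), for $d_0$ small enough:
\begin{equation}\label{sep}
\parbox{0.85\textwidth}{$a_2=0$ on $\Tu(2d_0)$, and two tubes of radius $d_0$ meet only if their flights share a collision $q$, and then only near $X_q$, at times in $\Sigma_q$.}
\end{equation}

\subsection{Potentials created by background waves}
We call a \emph{background} a function $m=6\sum_{l=1}^L\rho_l$, where the $\rho_l$ are smooth and positive on $[0,T]\times\T$ and
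\begin{equation}\label{transport}
(\partial_t+c^l\cdot\nabla+a_2)\rho_l=0,\qquad c^l\in\Sp .
\end{equation}

\begin{lemma}\label{runge}
For $d_0$ small enough the following holds. Given a real continuous function $\mu$ on $\Tu(d_0)$ and $\delta>0$, there are a smooth function $\mu'$ and a number $\eta_0>0$ such that $|\mu'-\mu|\le\delta$ on $\Tu(d_0)$ and, for all large $R$, some background satisfies
\[
m=R+\mu'\quad\text{on }\Tu(d_0),\qquad m\geq\eta_0R\quad\text{on }[0,T]\times\T .
\]
\end{lemma}

\begin{proof}
Take two distinct null lines of $\R^{1+3}$. The pairs of points, one on each line, whose difference is null form the zero set of a nonzero polynomial in two variables. The corresponding directions have measure zero in $\Sp$. Considering all lifts of the rays of the diagram, we find $c^0\in\Sp$ such that every ray of direction $c^0$ meets $\Tu(0)$ at most once. By compactness, if $d_0$ is small and $c$ is in a small open neighbourhood $\mathcal V$ of $c^0$, any two points of $\Tu(2d_0)$ on one ray of direction $c$ are so close in time that $a_2$ vanishes between them.

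For $c\in\mathcal V$, it follows that $\int_0^ta_2(y+cs)\,ds$ depends only on $y$ when $(t,y+ct)\in\Tu(2d_0)$. This function of $y$ is smooth near the compact projection of $\Tu(d_0)$. Let $H_c\in C^\infty(\T)$ agree with it on that projection. Then
\[
h_c(t,x)=\exp\Big(H_c(x-ct)-\int_0^ta_2(x-ct+cs)\,ds\Big)
\]
is a positive solution of \eqref{transport} with direction $c$, and $h_c=1$ on $\Tu(d_0)$.

Since $\Tu(d_0)$ fills no time slice, $\mu$ has a continuous extension to $[0,T]\times\T$ with zero spatial mean at each time. This extension is a uniform limit of finite sums $\sum_{\eta\neq0}\mu_\eta(t)e^{i\eta\cdot x}$. For $\eta\neq0$, the numbers $\eta\cdot c$ with $c\in\mathcal V$ cover an interval. The functions $e^{-i(\eta\cdot c)t}$ therefore span a dense subspace of $C([0,T])$, because the Fourier transform of a measure on $[0,T]$ is entire. Taking real parts, we get
\[
\mu'=\sum_{l=1}^Lg_l(x-c^lt),\qquad c^l\in\mathcal V,
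\]
with smooth real $g_l$ and $|\mu'-\mu|\le\delta$. We take $6\rho_l=\big(R/L+g_l(x-c^lt)\big)h_{c^l}$.
\end{proof}

From now on $d_0$ is fixed.

\subsection{The reduced system}
For a collision $q$ and one of its flights $j$, let $\mathcal C_{q,j}(W)$ be the function of $\theta$ whose $n$-th Fourier coefficient is, for $j=1,2,3,4$ respectively,
\[
\overline{A_{2,n}}A_{3,n}A_{4,n},\qquad\overline{A_{1,n}}A_{3,n}A_{4,n},\qquad
A_{1,n}A_{2,n}\overline{A_{4,n}},\qquad A_{1,n}A_{2,n}\overline{A_{3,n}} .
\]
Given a potential $\mathbf m(t,x)\in\R^2$, we consider
\begin{equation}\label{reduced}
\tau_j\partial_\theta(2D_j+\B)W_j+\Big(\mathbf m+3\sum_{i\neq j}\langle W_i^2\rangle\Big)W_j+W_j^3+6\sum_{q\ni j}\mathcal C_{q,j}(W)=0 .
\end{equation}
On $\A$, the operator $\partial_\theta^{-1}$ is bounded and skew-adjoint, and the nonlinear terms are bounded trilinear maps. So \eqref{reduced} is a semilinear transport system in $C(\T;\A)$. It has unique local solutions, which are smooth for smooth data and potential, and which persist while they are bounded. The term $\mathbf m\,\partial_\theta^{-1}W_j$ is skew-adjoint. Hence \emph{the Gronwall constants for the difference of two exact or approximate solutions with the same potential do not depend on that potential}.

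We also use the \emph{staggered} form of \eqref{reduced}. In it, $W_j$ is defined only for $t\in J_j$, its datum is given at $t_j$, and it is replaced by zero in the other equations when $t\notin J_j$.

\begin{lemma}\label{support}
There is $d_1\in(0,d_0)$, independent of $\mathbf m$, with the following property, for both forms of \eqref{reduced}. If each datum is supported in $\{|y_j|\le d_1\}$, then each $W_j$ is supported in its tube of radius $d_0$.
\end{lemma}

\begin{proof}
We use uniqueness on successive time intervals. Outside the intervals $\Sigma_q$, the terms $\mathcal C_{q,j}$ vanish by \eqref{sep}, and the supports are transported. Suppose that all supports have radius at most $d$ at the beginning of $\Sigma_q$. For the four flights of $q$, define near $X_q$
\[
\mathcal P_j=\bigcap_{i\neq j}\big\{X:\ \dist\big(X-X_q,\operatorname{span}(k_i,k_j)\big)\le d\big\}.
\]
This set is invariant along $k_j$ and contains the tube of radius $d$. Any three of the $k_i$ are linearly independent, so it lies in the tube of radius $Cd$. A point of three of the sets $\mathcal P_j$ satisfies all six constraints, and thus lies in the fourth. If $Cd\le d_0$, the Picard iteration on $\Sigma_q$ therefore preserves the conditions $\supp W_j\subset\mathcal P_j$. The radius grows at most by a fixed factor at each of the finitely many collisions.
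\end{proof}

\subsection{Transfer of energy along the diagram}
We define $\E$ for solutions of \eqref{reduced} by \eqref{penergy}.

\begin{proposition}\label{transfer}
There are a background $m$ and a smooth solution $W^0$ of \eqref{reduced} on $[0,T]$, with $\mathbf m=(0,m)$, such that $W_j^0(0)$ is supported in $\{|y_j|\le d_1\}$,
\begin{equation}\label{detuned}
m\geq1+3\sum_j\langle|W_j^0|^2\rangle\quad\text{everywhere},
\end{equation}
and $\E(T)>\varkappa\E(0)>0$.
\end{proposition}

\begin{proof}
We choose in turn a small $r$, a small $\delta$ and a large $R$.

\emph{Step 1: the intensities.} Let $G_q$ be the open space-time ball of centre $X_q$ and radius $d_1/4$. Let $\zeta_q\in C_c^\infty(G_q;[0,1])$ equal $1$ on the concentric ball $\frac12G_q$. Take $r$ so small that the tubes of radius $r$ meet only in the balls $\frac12G_q$.

Let $s\geq0$ be smooth on $\R^4$, supported in $\{|X|\le r/4\}$, with integral $1$, and put $s_q=s(\cdot-X_q)$. On the tube of the flight $j$, define
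\[
I_j^0(X)=\int s\big(X-(0,x_j)-\sigma k_j\big)\,d\sigma .
\]
The integration runs from the initial collision of the flight to its final collision, a missing collision being replaced by $\mp\infty$. Thus $\partial_jI_j^0$ is $+s_q$ near an initial collision, $-s_q$ near a final one, and zero elsewhere. Moreover $\int I_j^0\,dx=1/\tau_j$ after the initial collision and before the final one.

Let $\psi\in C_c^\infty(\{|y|<1\};[0,1])$ equal $1$ for $|y|\le1/2$, and set
\[
I_j=I_j^0+\psi(y_j/r)^2+\delta^2\psi(y_j/d_1)^2 .
\]
The function $\sqrt{I_j}$ is smooth, since it is positive for $|y_j|<d_1/2$ and equals $\delta\psi(y_j/d_1)$ for $|y_j|>r$. For the four flights of $q$, we have $I_j>0$ near $\overline{G_q}$ and $I_j\geq1$ on $\supp s_q$. With $K=\max s$ and $I_q^*=(I_1I_2I_3I_4)^{1/2}$, we can therefore define near $\overline{G_q}$ the smooth function
\[
\Theta_q=\arcsin\frac{s_q}{6KI_q^*}.
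\]

\emph{Step 2: the phases.} We look for real smooth $\vartheta_j$ and $\mu$ such that $B_j=\sqrt{KI_j}\,e^{i\vartheta_j}$ solves
\begin{equation}\label{fourwave}
2i\partial_jB_j+\Big(\mu+3|B_j|^2+6\sum_{i\neq j}|B_i|^2\Big)B_j+6\sum_{q\ni j}\zeta_q\,\mathcal C_{q,j}(B)=0,
\end{equation}
where $\mathcal C_{q,1}(B)=\overline{B_2}B_3B_4$, and so on. Suppose that
\begin{equation}\label{match}
\vartheta_3+\vartheta_4-\vartheta_1-\vartheta_2=\Theta_q\quad\text{on }G_q .
\end{equation}
Divide \eqref{fourwave} by $B_j$. On $G_q$ the imaginary part reads $\partial_jI_j=\mp6K\zeta_qI_q^*\sin\Theta_q=\mp s_q$, with the minus sign for incoming flights. Outside the balls it reads $\partial_jI_j=0$. Both hold by construction. The real part reads
\begin{equation}\label{phase}
2\partial_j\vartheta_j=\mu+F_j,\qquad
F_j=3KI_j+6K\sum_{i\neq j}I_i+6K\sum_{q\ni j}\zeta_q\frac{I_q^*}{I_j}\cos\Theta_q .
\end{equation}

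We first solve \eqref{match} and \eqref{phase} near one ball $\overline{G_q}$. Choose $\vartheta_j^0$ with $2\partial_j\vartheta_j^0=F_j$, and put
\[
\vartheta_j^q=\vartheta_j^0+\Big(\prod_{i\neq j}\partial_i\Big)\phi,\qquad
\mu_q=2\partial_1\partial_2\partial_3\partial_4\phi .
\]
Then \eqref{phase} holds for any $\phi$. Since $\partial_1+\partial_2=\partial_3+\partial_4$, condition \eqref{match} becomes
\[
(\partial_1+\partial_2)(\partial_1-\partial_3)(\partial_2-\partial_3)\phi
=\Theta_q-\vartheta_3^0-\vartheta_4^0+\vartheta_1^0+\vartheta_2^0 .
\]
This is solved by three integrations along nonzero constant vector fields.

Now take a smooth $\mu$ equal to $\mu_q$ near each $\overline{G_q}$. Two solutions of \eqref{phase} on a ball differ by a function of $y_j$. So $\vartheta_j^q|_{G_q}$ extends to a smooth solution on the whole tube of radius $d_0$. For a flight with one collision we take this extension, and for a flight with none we take any solution. For a flight from $q$ to $q'$, the two extensions satisfy $\vartheta_j^{q'}=\vartheta_j^q+g(y_j)$. Let $\chi_j(t)$ pass smoothly from $0$ to $1$ strictly between $\Sigma_q$ and $\Sigma_{q'}$. We set $\vartheta_j=\vartheta_j^q+\chi_j(t)g(y_j)$, and add $2\tau_j\chi_j'(t)g(y_j)$ to $\mu$ on this tube. By \eqref{sep}, no other tube is affected. We have solved \eqref{fourwave}, with $\mu$ continuous on $\Tu(d_0)$.

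The $|B_j|$ are bounded independently of $\delta$. Outside $\frac12G_q$, at most one of the four intensities of $q$ exceeds $\delta^2$. Hence
\begin{equation}\label{cuterror}
|(1-\zeta_q)\mathcal C_{q,j}(B)|\le C_r\delta^2 .
\end{equation}

\emph{Step 3: the exact solution.} Let $m$ be given by Lemma \ref{runge}. With $\theta_j=\theta+Rt/(2\tau_j)$, define
\[
W_j^{\rm app}=2\re\Big(\frac{i\tau_jb}{R}B_je^{i\theta_j},\ \ B_je^{i\theta_j}+\frac{B_j^3}{8R}e^{3i\theta_j}\Big).
\]
We insert it in the staggered system, recalling that $a_2=0$ and $m=R+\mu'$ on $\Tu(d_0)$. We have
\[
2\tau_j\partial_\theta D_je^{in\theta_j}=-n^2Re^{in\theta_j}.
\]
In the first component, the term of size $1/R$ therefore cancels the coupling term $i\tau_jbB_je^{i\theta_j}$. In the second component, the terms $RB_je^{i\theta_j}$ cancel, and the third harmonic of the cube is cancelled because $(R-9R)/(8R)=-1$. Since $\tau_3=\tau_1$ and $\tau_4=\tau_2$, the leading collision term is $6\,\mathcal C_{q,j}(B)e^{i\theta_j}$. By \eqref{fourwave} and \eqref{cuterror}, the residual is at most $C_r\delta+C_{r,\delta}/R$ in $C(\T;\A)$.

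Let $W^0$ solve the staggered system with $W_j^0(t_j)=W_j^{\rm app}(t_j)$. The Gronwall constant depends on $r$, but not on $\delta$ or $R$. So, for $\delta$ small and then $R$ large, $W^0$ exists on all the $J_j$ and
\begin{equation}\label{close}
\sup_{t\in J_j,\,x}\|W_j^0-W_j^{\rm app}\|_\A\le C_r\delta+C_{r,\delta}/R .
\end{equation}
Extend $W_j^0$ to $[0,T]$ by solving its equation without the terms that involve other flights. For that equation, with $W_j^0=(U,V)$,
\[
D_j\|W_j^0\|_\A^2=-a_1\langle(\partial_\theta U)^2\rangle-a_2\langle(\partial_\theta V)^2\rangle .
\]
Thus the extension exists in both time directions, its support is transported, and $\|W_j^0\|_\A^2$ grows at most by the factor $e^{\bar aT}$. By Lemma \ref{support} and \eqref{sep}, the extended family solves \eqref{reduced} on $[0,T]$. It is bounded independently of $R$, while $m\geq\eta_0R$. This gives \eqref{detuned}.

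\emph{Step 4: the energy.} The contribution of $W_j^{\rm app}$ to $\E$ is
\[
2K\tau_j^2\int I_j^0\,dx+K\,O(r^3+\delta^2)+O_r(1/R).
\]
At $t=t_j$, the first term is zero if the flight starts at a collision, and $2K\tau_j$ otherwise. At $t=T$ it is $2K\tau_j$ for each flight present at that time. Using \eqref{close}, and choosing $r$, $\delta$, $R$ in this order, we obtain
\[
\E(0)\le2K\big(\mathsf M+e^{\bar aT}\mathsf D+\eps\mathsf M\big),\qquad
\E(T)\geq2K\big(\mathsf M-\mathsf D-\eps\mathsf M\big).
\]
Also $\E(0)>0$, because $\mathsf M>0$. We conclude by $\mathsf D\le\eps\mathsf M$ and \eqref{epschoice}.
\end{proof}

\subsection{Construction of the profile}
It remains to produce the background by actual waves of small energy.

\begin{proof}[Proof of Theorem \ref{goodprofile}]
Let $m=6\sum\rho_l$ and $W^0$ be given by Proposition \ref{transfer}. They are now fixed.

\emph{Step 1: background waves of low frequency.} Let $\tau_*$ be the inverse of a large odd integer, and put $D^l=\partial_t+c^l\cdot\nabla$. We couple \eqref{reduced} with equations for $Z_l=(\alpha_l,\beta_l)\in\mathbb C^2$:
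\begin{equation}\label{hartree}
\begin{gathered}
i\tau_*(2D^l+\B)Z_l+\mathbf MZ_l=0,\\
\mathbf m=6\sum_l\big(|\alpha_l|^2,|\beta_l|^2\big),\qquad
\mathbf M=(M_1,M_2)=\mathbf m+3\sum_j\langle W_j^2\rangle .
\end{gathered}
\end{equation}
The data at $t=0$ are $W^0(0)$ and $Z_l=(0,\sqrt{\rho_l})$. Since $D^l|Z_l|^2\le0$, the $Z_l$ are bounded. Let
\[
\mathsf d(t)=\max_{j,l}\sup_x\Big(\|W_j-W_j^0\|_\A+|\alpha_l|+\big||\beta_l|^2-\rho_l\big|\Big).
\]
We claim that, as long as $\mathsf d\le1$,
\begin{equation}\label{gronwall}
\mathsf d(t)\le C\tau_*+C\int_0^t\mathsf d,
\end{equation}
with $C$ independent of $\tau_*$. For the first term of $\mathsf d$ this follows from $|\mathbf m-(0,m)|\le C\mathsf d$. For the third it follows from
\[
(D^l+a_2)(|\beta_l|^2-\rho_l)=b\re(\alpha_l\overline{\beta_l}).
\]
For the second, let $\Xi$ be the value of $M_2-M_1$ computed from $(0,m)$ and $W^0$. It is a fixed smooth function, $\Xi\geq1$ by \eqref{detuned}, and $|M_2-M_1-\Xi|\le C\mathsf d$. The function $\tilde\alpha_l=\alpha_l-i\tau_*b\beta_l/\Xi$ satisfies
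\[
D^l\tilde\alpha_l=\frac{iM_1}{2\tau_*}\tilde\alpha_l-\frac{a_1}2\alpha_l
+\frac{b\beta_l}2\Big(\frac{M_2-M_1}{\Xi}-1\Big)+O(\tau_*).
\]
The first term on the right does not change $|\tilde\alpha_l|$, and \eqref{gronwall} follows.

Hence, for small $\tau_*$, the solution exists on $[0,T]$ and $\mathsf d=O(\tau_*)$. We fix $\tau_*$ so small that the energy $\E_W$ of the family $(W_j)$ satisfies
\begin{equation}\label{margin}
\E_W(T)>\varkappa\Big(\E_W(0)+2\tau_*^2\sum_l\int\rho_l(0,x)\,dx\Big).
\end{equation}

\emph{Step 2: splitting of the background waves.} System \eqref{hartree} does not contain the exact self-interaction of the background waves. To make the difference small, we replace each of them by $N$ weak waves, with vectors $\tau_*(1,c^{l,p})$, $1\le p\le N$, where $|c^{l,p}-c^l|\le1/N$.

We choose these directions one after another, non-parallel to all earlier ones, and require the following property: no combination with odd coefficients of three distinct vectors of the whole family, one at least being a background vector, is null. This is possible. Indeed, let $(\tau',\xi')$ be an odd combination of two distinct earlier vectors. Then $\xi'\neq0$, because their directions are not parallel. For odd $n$, the vector $n\tau_*(1,c)+(\tau',\xi')$ is null only if $c$ satisfies a nontrivial affine equation. So we only have to avoid countably many circles.

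Give the new waves the amplitudes $N^{-1/2}Z_{l,p}(t,x,\theta)$. Let $(W_j,Z_{l,p})$ solve \eqref{reduced} with $\mathbf m=3N^{-1}\sum_{l,p}\langle Z_{l,p}^2\rangle$, together with
\begin{multline}\label{split}
\tau_*\partial_\theta\big(2(\partial_t+c^{l,p}\cdot\nabla)+\B\big)Z_{l,p}
+\Big(\mathbf m+3\sum_j\langle W_j^2\rangle\Big)Z_{l,p}\\
+\frac1N\big(Z_{l,p}^3-3\langle Z_{l,p}^2\rangle Z_{l,p}\big)=0 .
\end{multline}
The smooth solution of Step 1, with $Z_{l,p}=2\re(Z_le^{i\theta})$, solves this system up to $O(1/N)$. For the maximum of the $C(\T;\A)$ norms of the unknowns, the nonlinear terms are Lipschitz on bounded sets, uniformly in $N$. So, for large $N$, the exact solution with the same data exists on $[0,T]$, is smooth, and differs from it by $O(1/N)$. By \eqref{margin}, the total energy satisfies $\E(T)>\varkappa\E(0)>0$. By Lemma \ref{support}, the $W_j$ are supported in their tubes of radius $d_0$.

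\emph{Step 3: the resonances.} All frequencies are odd multiples of $\tau_*$. To verify \eqref{profile}, we list the triples of odd multiples of our vectors that have a null sum and a nonzero product of amplitudes.

Triples taken from one wave give its cube. A sum $(n+n')k_i+n''k_j$ involving exactly two waves is null only if $n+n'=0$; these triples give the terms $3\langle W_i^2\rangle W_j$ and their analogues for background waves. By Step 2, three distinct waves with a null sum are all flights. By \eqref{sep}, their product vanishes unless they belong to the same collision.

For that collision put $(f_1,f_2,f_3,f_4)=(k_1,k_2,-k_3,-k_4)$, so that $\sum f_i=0$, and let $g_{ij}=Q(f_i,f_j)$. Complementary pairs of indices have the same $g$. So, for distinct $i,j,l$, the numbers $g_{ij},g_{il},g_{jl}$ are in some order $Q(k_1,k_2)$, $-Q(k_1,k_3)$, $-Q(k_2,k_3)$. Their sum is zero, and their ratios are irrational by (G2). The vector $n_if_i+n_jf_j+n_lf_l$ is null if and only if
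\[
g_{jl}\Big(\frac1{n_i}-\frac1{n_l}\Big)+g_{il}\Big(\frac1{n_j}-\frac1{n_l}\Big)=0,
\]
that is, $n_i=n_j=n_l$. It is then $-n_i$ times the fourth vector. With their six orderings, these triples give exactly $6\,\mathcal C_{q,j}(W)$.

Thus \eqref{reduced} and \eqref{split} imply \eqref{profile}. This proves Theorem \ref{goodprofile}, and with it Theorem \ref{main}.
\end{proof}

\section{Stabilization}\label{s:stab}

We now prove Theorem \ref{converse} and Corollary \ref{iff}, beginning with the duality stated in the introduction.

\begin{lemma}\label{duality}
An open set $\omega$ satisfies {\rm(MC)} if and only if no stress is supported in $\T\setminus\omega$.
\end{lemma}

\begin{proof}
A stress satisfies $\int\nabla Y:dS=0$ for all smooth $Y$. This is impossible if the symmetric part of $\nabla Y$ is positive definite on $\supp S$.

Conversely, suppose that (MC) fails. In the space of continuous symmetric matrix fields on $\T\setminus\omega$, the subspace of symmetric gradients is disjoint from the open convex cone of positive definite fields. The Hahn--Banach theorem gives a nonzero measure that vanishes on the subspace and is nonnegative on the cone. It is a stress.
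\end{proof}

For bounded energies we use the theorem of Joly and Laurent, in the following special case.

\begin{theorem}[\cite{JL}]\label{JL}
Assume that the smooth function $a\geq0$ is bounded below by a positive constant on an open subset of $\T$ satisfying {\rm(GCC)}. For each $E_0>0$ there are $C,\beta>0$ such that \eqref{unif} holds for the solutions of \eqref{scalar} with $E(0)\le E_0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{converse}]
(i) Normalize $Y$ so that $\xi\cdot(\nabla Y)\xi\geq|\xi|^2$ on $\{a_1a_2=0\}$. Then $\dv Y\geq3$ on this set. Put
\[
g=\tfrac12\dv Y-\tfrac12+C_1a_1a_2 .
\]
For $C_1$ large, we have on all of $\T$
\[
\xi\cdot(\nabla Y)\xi+(g-\tfrac12\dv Y)|\xi|^2\geq\tfrac18|\xi|^2,\qquad g-\tfrac14\dv Y\geq\tfrac18 .
\]
Define
\[
G=\int\partial_tw\cdot(Y\cdot\nabla w+gw)\,dx+\int bv\,Y\cdot\nabla u\,dx,
\]
so that $|G|\le CE$. The second integral cancels the leading contribution of the coupling, because
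\[
\frac d{dt}\int bv\,Y\cdot\nabla u=\int b\big(\partial_tv\,Y\cdot\nabla u-\partial_tu\,Y\cdot\nabla v\big)-\int\dv(bY)\,v\,\partial_tu .
\]
Integration by parts, first for smooth solutions and then by density, gives
\begin{align*}
-G'={}&\int\Big(\nabla u\cdot(\nabla Y)\nabla u+\nabla v\cdot(\nabla Y)\nabla v+(g-\tfrac12\dv Y)|\nabla w|^2\Big)\\
&+\int\Big((\tfrac12-C_1a_1a_2)|\partial_tw|^2+(g-\tfrac14\dv Y)(u^4+v^4)\Big)+\mathsf R,
\end{align*}
where $|\mathsf R|\le CE^{1/2}\big(\|w\|_{L^2}+|E'|^{1/2}\big)$. Now $\int a_1a_2|\partial_tw|^2\le C|E'|$, and the quartic part of the energy gives $\|w\|_{L^2}\le CE^{1/4}$. By Young's inequality,
\[
-G'\geq c_0E-C|E'|-C
\]
for some $c_0>0$. For $C_2$ large, $C_2E+G$ is comparable to $E$ and $(C_2E+G)'\le-c_0E+C$. This proves \eqref{absorb}.

(ii) Part (i), with $b=0$ and $a_1=a_2=a$, gives \eqref{absorb} for \eqref{scalar}. So there are $E_1$ and $T_1$ such that $E(T_1)\le E(0)/2$ whenever $E(0)\geq E_1$.

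For small $a_0>0$ we have $\xi\cdot(\nabla Y)\xi\geq|\xi|^2/2$ on $\{a\le a_0\}$. Along a geodesic $x+ct$ that stays in this set, the bounded function $c\cdot Y(x+ct)$ increases at a rate at least $1/2$. Hence $\{a>a_0\}$ satisfies (GCC). Theorem \ref{JL} gives $T_2$ such that $E(T_2)\le E(0)/2$ whenever $E(0)\le E_1$. Every solution thus loses at least half of its energy in the time $\max(T_1,T_2)$, and \eqref{unif} follows by iteration.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Assume (MC). The set where the symmetric part of $\nabla Y$ is not positive definite is compact in $\omega$. Choose $0\le a\in C_c^\infty(\omega)$ positive on this set, and take $a_1=a_2=a$. Theorem \ref{converse} gives (2) and (3).

If (MC) fails, Lemma \ref{duality} gives a stress whose support is disjoint from the support of every function in $C_c^\infty(\omega)$. Theorem \ref{main} then excludes (3). Applied with $b=0$ and $a_1=a_2=a$, it also excludes (2).
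\end{proof}

\begin{thebibliography}{99}

\bibitem{AWY} F. Alabau-Boussouira, Z. Wang and L. Yu, A one-step optimal energy decay formula for indirectly nonlinearly damped hyperbolic systems coupled by velocities, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).

\bibitem{AA} W. K. Allard and F. J. Almgren, The structure of stationary one dimensional varifolds with positive density, \emph{Invent. Math.} 34 (1976).

\bibitem{AIN} L. Aloui, S. Ibrahim and K. Nakanishi, Exponential energy decay for damped Klein--Gordon equation with nonlinearities of arbitrary growth, \emph{Comm. Partial Differential Equations} 36 (2011).

\bibitem{AKL} R. Ayechi, M. Khenissi and C. Laurent, Indirect stabilization of semilinear coupled wave systems, arXiv preprint, July 2024.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992).

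\bibitem{BGS} G. Bouchitt\'e, W. Gangbo and P. Seppecher, Michell trusses and lines of principal action, \emph{Math. Models Methods Appl. Sci.} 18 (2008).

\bibitem{CDS} R. Carles, E. Dumas and C. Sparber, Multiphase weakly nonlinear geometric optics for Schr\"odinger equations, \emph{SIAM J. Math. Anal.} 42 (2010).

\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, Transfer of energy to high frequencies in the cubic defocusing nonlinear Schr\"odinger equation, \emph{Invent. Math.} 181 (2010).

\bibitem{CLW} Y. Cui, C. Laurent and Z. Wang, On the observability inequality of coupled wave equations: the case without boundary, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020).

\bibitem{DLZ} B. Dehman, G. Lebeau and E. Zuazua, Stabilization and control for the subcritical semilinear wave equation, \emph{Ann. Sci. \'Ecole Norm. Sup.} 36 (2003), 525--551.

\bibitem{ELS} J. C. Eilbeck, P. S. Lomdahl and A. C. Scott, The discrete self-trapping equation, \emph{Physica D} 16 (1985).

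\bibitem{JMR} J.-L. Joly, G. M\'etivier and J. Rauch, Coherent and focusing multidimensional nonlinear geometric optics, \emph{Ann. Sci. \'Ecole Norm. Sup.} 28 (1995).

\bibitem{JL} R. Joly and C. Laurent, Stabilization for the semilinear wave equation with geometric control condition, \emph{Anal. PDE} 6 (2013), 1089--1119.

\bibitem{LL} C. Laurent and C. Loyola, Global propagation of analyticity and unique continuation for semilinear conservative PDEs, arXiv:2602.11240.

\bibitem{M} L. Miller, Escape function conditions for the observation, control, and stabilization of the wave equation, \emph{SIAM J. Control Optim.} 41 (2002).

\bibitem{SS} A. S\'a Barreto and P. Stefanov, Recovery of a cubic non-linearity in the wave equation in the weakly non-linear regime, arXiv:2102.06323.

\bibitem{Y} A. Yax, Uniform controllability for the wave equation with large potential, arXiv:2607.11702.

\bibitem{Z} E. Zuazua, Exponential decay for the semilinear wave equation with locally distributed damping, \emph{Comm. Partial Differential Equations} 15 (1990).

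\end{thebibliography}

\end{document}
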